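# Unlabeled Principal Component Analysis with Arbitrary Permutations: Polynomial-Time Recovery and the Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled Principal Component Analysis (UPCA) asks for an $m\times n$ matrix of rank $r$ after each of its columns has been shuffled by an unknown permutation. Such data are known to determine a generic matrix up to the order of its rows, but existing efficient methods need many columns to share one permutation. We remove this assumption. With enough columns, the row space is the solution set of a linear system built from power sums of the data. This yields a polynomial-time algorithm, with exponent independent of $r$, for generic rational matrices with $n\ge(4r)^{4r}$. For fixed rank and Gaussian data, we then show that the rows can be re-identified up to the noise level
$$\min\{m^{-1/r},\ n\,m^{-(n-1)/(n-r)}\},$$
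and no further, apart from logarithmic factors. Below this level a two-stage algorithm recovers almost all rows in polynomial time, and in nearly linear time when $n\ge m^{1-1/r}$. Above it no estimator recovers a positive fraction of them.

## 1 Introduction

Principal component analysis looks for a matrix $X^*\in\mathbb R^{m\times n}$ of low rank $r$ behind a corrupted observation $\tilde X$. Efficient algorithms with recovery guarantees exist for sparse errors (Candès et al., 2011), outlying columns (Xu et al., 2012) and missing entries (Candès and Recht, 2009). All of them rely on the uncorrupted entries being in their correct rows.

Permutations take this information away. When the column space is known, restoring a shuffled column is the problem of *unlabeled sensing* (Unnikrishnan et al., 2018). Yao, Peng and Tsakiris (2021) introduced the case in which the column space is unknown and every column has its own permutation, and named it UPCA. Their main examples are record linkage and data privatization. Rows are individuals, columns are attributes, and only the list of values of each attribute is available.

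Yao et al. proved that a generic $X^*$ is determined up to the order of its rows, and described its row permutations by a polynomial system. Their algorithm assumes a *dominant* permutation shared by many columns. They left open the construction of a general solver that is scalable and robust to noise, and they stressed the need to understand the limits of re-identification. We give an exact solver for ranks up to order $\log n/\log\log n$, and we settle both questions up to logarithmic factors for Gaussian data of any fixed rank.

### 1.1 Related Work

#### 1.1.1 Low-Rank Recovery from Permuted Data

Tang et al. (2021) study nuclear-norm minimization over permutations of blocks of columns, which remains a non-convex problem. Tsakiris (2022) extends the uniqueness theory to ladder matrices, and Xie and Fan (2024) consider several subspaces. We know of no earlier efficient algorithm with a recovery guarantee for the setting studied here.

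#### 1.1.2 Unlabeled Sensing and Broken Samples

Power sums were used for unlabeled sensing by Song et al. (2018) and Tsakiris et al. (2020). Hsu et al. (2017) solved its noiseless Gaussian version by the lattice method of Lagarias and Odlyzko (1985), which we also use. Gong et al. (2026), continuing the broken-sample theory of Bai and Hsing (2005), use Hermite statistics to estimate a regression vector at noise levels where the permutation is lost. In all these regression problems the subspace is known.

For a fixed number of shuffled Gaussian views with known covariance, Wang and Hu (2026) determine the threshold for almost exact matching in terms of shared information. The preprint *Matching Gaussian databases with unknown geometry* (2026) treats an unknown covariance. Evaluated on our model, their criterion gives the exponent $(n-1)/(n-r)$, and we claim no novelty for this exponent when $n$ is fixed. Our results let $n$ grow, and then rows can be recovered at noise levels far too high for matching entries.

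#### 1.1.3 Tomography with Unknown Directions

UPCA amounts to reconstructing $m$ points of $\mathbb R^r$ from their projections on $n$ unknown lines. Estimating such directions from moments is classical (Basu and Bresler, 2000); see also Panaretos (2009), and Zehni et al. (2018) for point sources. Filtered back-projection is classical as well (Natterer, 1986). We linearize the moment equations by dividing one space of functions by another. This operation was used for algebraic curves by Khuri-Makdisi (2004) and in cryptanalysis by Couvreur et al. (2017).

### 1.2 Contributions

**Theoretical contributions (Section 2)**

1. We show that the row space of a generic $X^*$ solves an explicit linear system that does not depend on the permutations (Theorem 1).
2. We deduce that generic UPCA is solvable in polynomial time when $n\ge(4r)^{4r}$ (Theorem 2).
3. For fixed $r$, we locate the noise threshold for re-identification up to logarithmic factors, for every $n$ from $r+1$ to any fixed power of $m$ (Theorems 3 and 4).

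**Algorithmic contributions (Section 3)**

1. We give a two-stage pipeline for exact data that first finds the row space and then assembles the rows.
2. We give a noisy version that reaches the threshold. For $n\ge m^{1-1/r}$, which includes square matrices, it runs in time nearly linear in the input size.

The paper is theoretical and reports no experiments. Its constants depend heavily on $r$ and are not optimized. Polynomial-time recovery for larger ranks, and the noise threshold for growing rank, remain open.

## 2 Theoretical Foundations

### 2.1 Exact Data

#### 2.1.1 Problem Formulation

Let $2\le r<\min\{m,n\}$, and let $\mathcal M_r$ be the irreducible variety of real $m\times n$ matrices of rank at most $r$. A property holds for a *generic* matrix if it holds on a non-empty Zariski-open subset of $\mathcal M_r$. For $X^*=[x_1^*\cdots x_n^*]\in\mathcal M_r$ we observe
$$\tilde X=[\tilde x_1\cdots\tilde x_n],\qquad \tilde x_j=\Pi_j^*x_j^*,$$
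where the $\Pi_j^*$ are arbitrary permutation matrices. We write $X^*=BC$, where $B$ has rows $b_1,\dots,b_m\in\mathbb R^r$ and $C$ has columns $c_1,\dots,c_n\in\mathbb R^r$.

#### 2.1.2 UPCA is a Linear-Algebraic Problem

Let $R_d$ be the space of real forms of degree $d$ in $t=(t_1,\dots,t_r)$, and set
$$D=\{4r+1,\dots,8r\},\qquad N=64r^4,\qquad n_0=\dim R_{2N+1}.$$
Then $n_0\le(2N+2)^{r-1}\le(4r)^{4r}$. For a finite multiset $\lambda$ of elements of $D$, let $|\lambda|$ be its sum. For any family of functions $(f_\ell)_{\ell\in D}$, write $f_\lambda=\prod_{\ell\in\lambda}f_\ell$.

The power sums $p_\ell(x)=\sum_i x_i^\ell$ are invariant under permutations. Hence so are the spaces
$$V_d=\operatorname{span}\big\{\big(p_\lambda(\tilde x_1),\dots,p_\lambda(\tilde x_n)\big):|\lambda|=d\big\}\subset\mathbb R^n .$$
Write $\circ$ for the entrywise product.

**Theorem 1.** *Let $m\ge25r^2$ and $n\ge n_0$. For generic $X^*\in\mathcal M_r$, the row space of $X^*$ equals*
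$$\{z\in\mathbb R^n:\ z\circ V_N\subset V_{N+1}\}.\tag{1}$$

The condition in (1) is linear in $z$, and the number of columns required does not depend on $m$.

#### 2.1.3 UPCA is a Tractable Problem

**Theorem 2.** *For generic $X^*\in\mathcal M_r$ and arbitrary permutations, $\Pi_1^*X^*$ can be computed deterministically from $r$ and $\tilde X$ at the following cost. All implied constants are absolute.*

*(a) If $X^*$ is rational and $\tilde X$ has bit size $s$, the time is $s^{O(1)}$ when $n\ge(4r)^{4r}$. For every $n>r$ it is at most $m^{O(r)}s^{O(1)}$.*

*(b) If $m\ge25r^2$ and $n\ge\max\{n_0,(4r)^rm^{1-1/r}\}$, then $(mn)^{O(1)}$ arithmetic operations and zero tests on real numbers suffice.*

Part (a) covers every rank $r\le\log n/(4\log\log n)$. It uses lattice reduction, so its genericity condition calls for entries of high precision. Part (b) uses linear algebra alone.

### 2.2 Noisy Data

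#### 2.2.1 Problem Formulation

Fix $r\ge2$ and $K>r$. Let $m\to\infty$ with $r<n\le m^K$, and put $L=\log m$. Take independent $b_i\sim\mathcal N(0,I_r)$, $c_j$ uniform on the unit sphere of $\mathbb R^r$, and $\xi_j\sim\mathcal N(0,I_m)$. We observe
$$\tilde x_j=\Pi_j^*y_j,\qquad y_j=Bc_j+\sigma\xi_j .$$
In this model, implied constants may depend on $r$ and $K$, and $\tilde O$ also hides a power of $L$. "With high probability" means with probability $1-o(1)$.

The accuracy that counts as re-identification is set by the spacing $m^{-1/r}$ of the points $b_i$. Someone who knows $C$ but sees no data can draw $m$ fresh Gaussian points. Most $b_i$ then lie within a large constant times $m^{-1/r}$ of one of them. To single out a row, one must therefore estimate it with error $o(m^{-1/r})$ per entry.

Define
$$\gamma=\frac{n-1}{n-r},\qquad \sigma_c=\min\{m^{-1/r},\ n\,m^{-\gamma}\}.$$
Up to constant factors, $\sigma_c$ takes the following values.

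| Number of columns | $\sigma_c$ |
|---|---|
| $n$ bounded | $m^{-(n-1)/(n-r)}$ |
| $\log m\le n\le m^{1-1/r}$ | $n/m$ |
| $m^{1-1/r}\le n\le m^K$ | $m^{-1/r}$ |

The next two theorems hold for every sufficiently large constant $A=A(r,K)$.

#### 2.2.2 Recovery below the Threshold

**Theorem 3.** *Suppose $m^{-K}\le\sigma\le\sigma_cL^{-A}$. Given $r$, $\sigma$ and $\tilde X$, Algorithm 2 returns $\hat X\in\mathbb R^{m\times n}$ such that, with high probability and for all choices of the $\Pi_j^*$, the following hold.*

*(a) For some permutation matrix $\Pi$, all but at most $2m/L$ rows of $\hat X-\Pi X^*$ have every entry bounded in absolute value by $\sigma L^{A-1}\le m^{-1/r}/L$.*

*(b) The algorithm uses $m^{O(1)}$ operations on real numbers. If $n\ge L^8$, it uses $\tilde O(mn+n(m/n)^r)$ operations, which is $\tilde O(mn)$ for $n\ge m^{1-1/r}$.*

One of these operations is the eigendecomposition of a matrix whose size depends only on $r$. Noise below $m^{-K}$ can be raised to that level by adding more.

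When $\sigma\gg1/m$, a typical entry has about $m\sigma$ other entries of its column within distance $\sigma$. In this range the algorithm recovers the rows without recovering the permutations.

#### 2.2.3 Impossibility above the Threshold

**Theorem 4.** *Suppose $\sigma\ge\sigma_cL^A$, and let the $\Pi_j^*$ be uniform and independent of each other and of the data. Let $\hat X\in\mathbb R^{m\times n}$ be any estimator, which may also use $C$. For every sequence $\delta_m\to0$, the expected number of indices $i$ satisfying*
$$\min_k\ n^{-1/2}\,\|\hat X_{k,:}-X^*_{i,:}\|\le\delta_m\,m^{-1/r}\tag{2}$$
*is $o(m)$.*

Thus neither knowledge of $C$ nor unlimited computation improves the noise tolerance of Algorithm 2 by more than a power of $\log m$.

## 3 Algorithms

Both pipelines first find $C$ up to a change of basis, and then find the rows.

### 3.1 Two-Stage Algorithmic Pipeline for Exact Data

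**Stage-I** solves (1). **Stage-II** uses the resulting linear relation among the first $r+1$ columns to group their entries into rows. The cases not covered by Theorem 1 are treated in Section 4.2.

> **Algorithm 1** (rational data, $m\ge25r^2$, $n\ge n_0$)
>
> 1. Compute bases of $V_d$ for $d\le N+1$ from $V_0=\operatorname{span}\{(1,\dots,1)\}$ and $V_d=\sum_{\ell\in D,\ \ell\le d}(p_\ell(\tilde x_j))_j\circ V_{d-\ell}$. Always select the basis among the products.
> 2. Solve (1), and read off the coefficients in $x_j^*=\sum_{k\le r}a_{kj}x_k^*$.
> 3. By lattice reduction, find $m$ independent short integer relations among the numbers $a_{k,r+1}\tilde x_{ik}$ and $-\tilde x_{i,r+1}$, where $i\le m$ and $k\le r$.
> 4. Put two entries in the same row if their coefficients agree in all $m$ relations. Fill in the other columns using the $a_{kj}$.

### 3.2 Two-Stage Algorithmic Pipeline for Noisy Data

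**Stage-I.** For Gaussian rows, the mean of $p_\ell(Bc)$ depends only on $\|c\|$, and the direction of $c$ appears only in the fluctuations. We therefore replace power sums by rescaled sample cumulants,
$$\phi_\ell(x)=\sqrt m\ [\tau^\ell]\log\Big(\frac1m\sum_ie^{\tau x_i}\Big),\qquad \ell\in D,$$
where $[\tau^\ell]$ extracts a Taylor coefficient. Each $\phi_\ell$ is a symmetric form of degree $\ell$.

Lemma 5 provides finite index sets $\Lambda_N,\Lambda_{N+1}$ depending only on $r$. Put $v(x)=(\phi_\lambda(x))_{\lambda\in\Lambda_N}$ and $w(x)=(\phi_\lambda(x))_{\lambda\in\Lambda_{N+1}}$. For $z\in\mathbb R^{n_0}$ and a matrix $M$, define the linear map
$$\hat F(z,M)=\big(z_jv(\tilde x_j)-Mw(\tilde x_j)\big)_{j\le n_0}.$$
Let $(\hat z_k,\hat M_k)$, $k\le r$, be orthonormal eigenvectors of $\hat F^\top\hat F$ for its $r$ smallest eigenvalues. Set
$$\Phi(x)=\left(\frac{\langle v(x),\hat M_kw(x)\rangle}{\|v(x)\|^2}\right)_{k\le r},\qquad \hat c_j=\Phi(\tilde x_j).\tag{3}$$
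Lemma 8 shows that, after a change of basis, these estimates have error at most $\varepsilon=\sigma L^{A_0}$ for a constant $A_0$.

**Stage-II.** Put $h_*=\varepsilon L^3$. For $h>0$, let $\Gamma_h$ be the set of points of $\frac{h}{L\sqrt r}\mathbb Z^r$ of norm at most $L^2$.

Let $\psi$ equal $1$ on $[-1,1]$, be constant on each interval $(k,k+1]$ for $k=1,\dots,r$, vanish elsewhere, and satisfy
$$\int u^s\psi(u)\,du=0\qquad(0\le s<r).\tag{4}$$
The $r$ constants exist because a non-zero polynomial of degree less than $r$ cannot integrate to zero on $r$ disjoint intervals. With many columns we look for the peaks of the filtered back-projection
$$T_h(\beta)=\frac1{n-n_0}\sum_{j>n_0}\ \sum_{i\le m}\psi\Big(\frac{\tilde x_{ij}-\langle\beta,\hat c_j\rangle}{h}\Big).$$
With few columns we link entries greedily.

> **Algorithm 2**
>
> *Stage-I.* If $n\ge n_0$, compute the single candidate $\hat C=[\hat c_1\cdots\hat c_n]$ by (3). Otherwise the candidates are all $r\times n$ matrices with entries in $\sigma\mathbb Z\cap[-1,1]$.
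>
> *Stage-II for $n\ge L^8$.*
>
> 1. Start with $h=\sigma_c/L^7$. Test every $\beta\in\Gamma_h$, accepting it if $T_h(\beta)\ge1/2$.
> 2. While $h\ge2h_*$, halve $h$ and test the points of $\Gamma_h$ within distance $2h/L$ of a point accepted at the previous scale.
> 3. Select a maximal subset of the points accepted at the last scale whose pairwise distances exceed $2L^2h$. Output the rows $\beta^\top\hat C$ for the selected $\beta$.
>
> *Stage-II for $n<L^8$.*
>
> 1. Make one run for each candidate, going through all $\beta\in\Gamma_\varepsilon$. As long as every column $j$ has an unused entry within $h_*$ of $\langle\beta,\hat c_j\rangle$, form a row from such entries and mark them as used.
> 2. Output the rows of a run that forms the most rows.
>
> In both cases, pad the output with zero rows to obtain $m$ rows.

## 4 Proofs

### 4.1 Proof of Theorem 1

**Lemma 5.** *For $d=N,N+1$ there are sets $\Lambda_d$ of multisets with sum $d$, depending only on $r$, such that $(f_\lambda)_{\lambda\in\Lambda_d}$ is a basis of $R_d$ in each of these cases:*

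*(i) $(f_\ell)$ is a generic element of $\prod_{\ell\in D}R_\ell$;*

*(ii) $f_\ell(t)=p_\ell(Bt)$, where $B\in\mathbb R^{m\times r}$ is generic and $m\ge25r^2$.*

*Proof.* Being a basis is the non-vanishing of a determinant that is a polynomial in the coefficients of the $f_\ell$. A non-zero polynomial does not vanish on all real points. So it suffices to find one complex $B$ for which the products $p_\lambda(Bt)$ span all complex forms of degrees $N$ and $N+1$.

Choose linear forms $l_1,\dots,l_{2r}$ such that any $r$ of them are independent. For each $a\le2r$ and each $\ell\in\{4r+2a-1,\,4r+2a\}$, give $B$ the $\ell$ rows $\zeta l_a$, where $\zeta$ ranges over the $\ell$-th roots of unity. This uses $\sum_{\ell\in D}\ell=24r^2+2r\le25r^2$ rows. Let the other rows be zero.

The block indexed by $\ell$ contributes to $p_{\ell'}$ only when $\ell$ divides $\ell'$. For $\ell'\in D$ this forces $\ell'=\ell$. Hence $p_\ell(Bt)=\ell\,l_a^\ell$.

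Let $\mathcal S\subset\mathbb C[t]$ be the algebra generated by these forms. Every integer $k\ge\ell(\ell-1)$ is a non-negative integer combination of $\ell$ and $\ell+1$. Therefore $l_a^k\in\mathcal S$ for all $a$ and all $k\ge64r^2$.

For an $r$-subset $I$ of $\{1,\dots,2r\}$, put $g_I=\prod_{a\in I}l_a^{64r^2}$. The monomials in $(l_a)_{a\in I}$ span $\mathbb C[t]$, so $g_I\,\mathbb C[t]\subset\mathcal S$. Thus $\mathcal S$ contains the ideal generated by all the $g_I$.

At a non-zero point at most $r-1$ of the $l_a$ vanish, so some $g_I$ does not vanish. Consequently, $r$ general linear combinations of the $g_I$ form a regular sequence of forms of degree $e=64r^3$. Their quotient ring has Hilbert series $(1+\tau+\dots+\tau^{e-1})^r$, so it vanishes in degrees above $r(e-1)$. Hence $\mathcal S$ contains every form of degree at least $re=N$. ∎

**Lemma 6.** *Let $c_1,\dots,c_n\in\mathbb R^r$ be non-zero, and suppose no non-zero form of degree $2N+1$ vanishes at all of them. Put $E_d=\{(g(c_j))_j:g\in R_d\}$. Then $z\circ E_N\subset E_{N+1}$ if and only if $z\in E_1$.*

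*Proof.* The "if" direction is clear. Conversely, choose $g_k\in R_{N+1}$ with $z_jc_{kj}^N=g_k(c_j)$ for all $j$ and all $k\le r$. The form $t_k^Ng_{k'}-t_{k'}^Ng_k$ vanishes at every $c_j$, so it is zero. Since $r\ge2$, unique factorization gives a single linear form $l$ with $g_k=t_k^Nl$ for all $k$. Each $c_j$ has a non-zero coordinate, so $z_j=l(c_j)$. ∎

For generic $(B,C)$, Lemma 5(ii) gives $V_N=E_N$ and $V_{N+1}=E_{N+1}$. The hypothesis of Lemma 6 holds generically because $n\ge\dim R_{2N+1}$. Since $E_1$ is the row space of $BC$, formula (1) follows.

These conditions are invariant under $(B,C)\mapsto(BG^{-1},GC)$. Where the leading $r\times r$ minor of $X^*$ is non-zero, we may normalize the top block of $B$ to $I_r$, which makes $B$ and $C$ regular functions of $X^*$. The conditions therefore hold on a non-empty open subset of $\mathcal M_r$. ∎

### 4.2 Proof of Theorem 2

We use the following result of Lenstra, Lenstra and Lovász (1982, Propositions 1.12 and 1.26). If a lattice in $\mathbb Z^d$ contains $q$ independent vectors of norm at most $\rho$, one can compute in polynomial time a basis whose first $q$ vectors have norm at most $2^{(d-1)/2}\rho$.

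**Lemma 7.** *Let $g_1,\dots,g_d$ be rational functions on $\mathcal M_r$ with rational coefficients. Suppose $\mathcal R=\{w\in\mathbb Q^d:\sum_kw_kg_k=0\}$ has a basis of $q$ vectors with entries in $\{0,\pm1\}$. For generic rational $X^*$, a basis of $\mathcal R$ can be computed in polynomial time from $q$ and the values $g_k(X^*)$. The genericity condition does not depend on the order of the $g_k$.*

*Proof.* Require that every $g_k$ be defined at $X^*$, and that $\sum_kw_kg_k(X^*)\ne0$ for every integer vector $w\notin\mathcal R$ of norm at most $2^d$. These are finitely many non-empty open conditions.

Compute the lattice of all integer relations among the values, using the Hermite normal form, and reduce it. The first $q$ basis vectors have norm at most $2^{(d-1)/2}\sqrt d\le2^d$. So they lie in $\mathcal R$ and span it. ∎

**Part (a).** First let $m\ge25r^2$ and $n\ge n_0$. Steps 1 and 2 of Algorithm 1 are correct by Theorem 1. They take polynomial time, because each basis has at most $n$ vectors, whose entries are products of power sums of total degree at most $N+1$.

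The entries of the first $r$ columns and the coefficients $a_{k,r+1}$ are algebraically independent on $\mathcal M_r$. Moreover,
$$\sum_i\Big(\sum_{k\le r}w_{ik}a_{k,r+1}x_{ik}-w_{i,r+1}x_{i,r+1}\Big)=\sum_i\sum_{k\le r}(w_{ik}-w_{i,r+1})\,a_{k,r+1}x_{ik}.$$
So the identities among the functions used in Step 3 are exactly the arrays $w$ that are constant along each true row. Lemma 7 finds this $m$-dimensional space, and Step 4 recovers the rows.

For arbitrary $m,n>r$, fix $j>r$ and apply Lemma 7 to the $m^{r+1}$ products $x_{i_11}\cdots x_{i_rr}\,x_{i_{r+1}j}$. An identity among them is a multilinear form that vanishes on all linearly dependent $(r+1)$-tuples, that is, an alternating form. These forms have a basis of $\binom m{r+1}$ elements with entries in $\{0,\pm1\}$.

Two entries from different columns among $1,\dots,r,j$ lie in the same true row exactly when every alternating form has coefficient zero on every product containing both. Doing this for each $j$ aligns all columns with the first in time $m^{O(r)}s^{O(1)}$.

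Finally, if $n\ge(4r)^{4r}$ and $m<25r^2$, then $m^{r+1}\le(5r)^{3r}\le n\le s$. The second method then takes time $s^{O(1)}$.

**Part (b).** By Theorem 1 we may take the rows of $C$ to be a known basis of the row space. We finish with a multivariate form of Prony's method. Put $k=\lfloor rm^{1/r}\rfloor$. Then
$$\binom{k+r}{r}\ge(1+k/r)^r\ge m,\qquad \dim R_{2k+1}\le(2k+2)^{r-1}\le n .$$
Generically, therefore, three conditions hold:

- A form of degree at most $2k+1$ is determined by its values at the $c_j$.
- The matrix $E=(b_i^\alpha)_{i\le m,\,|\alpha|\le k}$, which has at most $(k+1)n$ columns, has rank $m$.
- The entries of $x_1^*$ are distinct.

Interpolation gives the forms $p_d(Bt)$ for $d\le2k+1$, and hence all moments $\sum_ib_i^\alpha$ of these degrees. So $E^\top E$ and every $E^\top\operatorname{diag}(x_j^*)E$ are known.

Choose $m$ independent columns of $E^\top E$. The corresponding columns of $E$ form an invertible matrix $E_0$, and we can compute
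$$Q_j=(E_0^\top E_0)^{-1}E_0^\top\operatorname{diag}(x_j^*)E_0=E_0^{-1}\operatorname{diag}(x_j^*)E_0 .$$
The eigenvalues of $Q_1$ are the known entries of $\tilde x_1$, so its eigenvectors are found by solving linear systems. Each is an eigenvector of every $Q_j$, and its $n$ eigenvalues form the corresponding row of $X^*$. ∎

### 4.3 Proof of Theorem 3

We use three standard facts.

**(F1)** A centered polynomial of degree at most $q$ and variance $O(1)$ in independent Gaussians exceeds $u$ in absolute value with probability $O(e^{-c\,u^{2/q}})$, for a constant $c>0$ (Janson, 1997, Theorem 6.7).

**(F2)** With high probability, $\|b_i\|\le L/2$ and $|\xi_{ij}|\le L/2$ for all $i,j$. Moreover, the number of points $b_i$ in any ball, and for each $j$ the number of points $(b_i,\xi_{ij})$ in any slab of $\mathbb R^{r+1}$, differs from its mean $\mu$ by at most $L\sqrt\mu+L^2$. This follows from the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) and a union bound over $j$.

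**(F3)** Let $\kappa\le1$ be the least singular value among all $r\times r$ submatrices of $C$. If $n\le L^8$, then $\kappa\ge L^{-8r-1}$ with high probability. Indeed, a column lies within distance $u$ of the span of $r-1$ given other columns with probability $O(u)$, so $\mathbb P(\kappa\le u)=O(n^ru)$.

#### 4.3.1 Stage-I

Stage-II needs the error in $\hat c_j$ to be both small and a smooth function of $c_j$. An arbitrary error of the same size could correlate with the many unrelated entries near a given one.

**Lemma 8.** *There is $A_0=A_0(r)\ge1$ with the following property. Let $n\ge n_0$ and $\sigma\le m^{-1/r}$. With high probability there is a matrix $G$ with $\|G\|,\|G^{-1}\|\le L$ such that, for every $j$, the function*
$$e_j(c)=\Phi(Bc+\sigma\xi_j)-Gc$$
*and its partial derivatives of order at most $r+1$ have norm at most $\varepsilon=\sigma L^{A_0}$ on the unit sphere. This event, $\Phi$ and $G$ depend only on $B$, the $\xi_j$, and $c_1,\dots,c_{n_0}$.*

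*Proof.* **The cumulants.** Fix $j$ and let $g_i=(b_i,\xi_{ij})$. With $\mathrm{He}_\alpha$ the monic multivariate Hermite polynomials and $u\in\mathbb R^{r+1}$, put
$$\eta_\alpha=m^{-1/2}\sum_i\mathrm{He}_\alpha(g_i),\qquad H_s(u)=\sum_{|\alpha|=s}\eta_\alpha\frac{u^\alpha}{\alpha!}.$$
The generating function of the Hermite polynomials gives
$$\frac1m\sum_ie^{\tau\langle g_i,u\rangle}=e^{\tau^2\|u\|^2/2}\Big(1+m^{-1/2}\sum_{s\ge1}\tau^sH_s(u)\Big).$$
Take logarithms. Since every $\ell\in D$ exceeds $2$, we get
$$\phi_\ell([B\ \xi_j]u)=H_\ell(u)+m^{-1/2}P_\ell\big(H_1(u),\dots,H_{\ell-1}(u),m^{-1/2}\big)\tag{5}$$
for a fixed polynomial $P_\ell$. By (F1), with high probability all coefficients of these forms are $\tilde O(1)$, simultaneously for all $j$.

Now set $u=(c,\sigma)$. As polynomials in $c$, the vectors $v(Bc+\sigma\xi_j)$ and $w(Bc+\sigma\xi_j)$ have coefficients $\tilde O(1)$. These differ by $\tilde O(\sigma)$ from the coefficients of $v(Bc)$ and $w(Bc)$.

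**The noiseless system.** Put $f_\ell(t)=\phi_\ell(Bt)$. Let $\mathcal O$ be the open set of tuples $((f_\ell),c_1,\dots,c_{n_0})$ that satisfy the conclusion of Lemma 5 and the hypothesis of Lemma 6. On $\mathcal O$, each $a\in\mathbb R^r$ determines a unique matrix $M_a$ with
$$\langle a,t\rangle\,v(Bt)=M_a\,w(Bt).\tag{6}$$
Define $F$ like $\hat F$, with $Bc_j$ in place of $\tilde x_j$. If $F(z,M)=0$, Lemma 6 gives $z_j=\langle a,c_j\rangle$ for some $a$. The entries of $(M-M_a)w(Bt)$ are then forms of degree $N+1$ vanishing at $c_1,\dots,c_{n_0}$, so $M=M_a$. Thus $\ker F$ is the image of the injective linear map
$$\iota:a\mapsto\big((\langle a,c_j\rangle)_{j\le n_0},M_a\big).$$

The following quantities are positive and continuous on $\mathcal O$: the singular values of $\iota$, the $(r+1)$-st smallest eigenvalue of $F^\top F$, and $\min_{\|c\|=1}\|v(Bc)\|$.

By (5), the central limit theorem and the orthogonality of Hermite polynomials, $(f_\ell)_{\ell\in D}$ converges in law to a non-degenerate Gaussian vector in $\prod_\ell R_\ell$. It is independent of the $c_j$. By Lemma 5(i), the limit law gives $\mathcal O$ probability one. By the continuous mapping theorem, all the listed quantities lie in $[1/L,L]$ with high probability.

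**Perturbation.** We have $\|F\|=\tilde O(1)$ and $\|\hat F-F\|=\tilde O(\sigma)$. Since the spectral gap is at least $1/L$, the Davis–Kahan theorem gives an orthonormal basis $\iota(a_1),\dots,\iota(a_r)$ of $\ker F$ with $\|\hat M_k-M_{a_k}\|=\tilde O(\sigma)$. Let $G$ have rows $a_k$. The bounds on $\iota$ give $\|G\|,\|G^{-1}\|\le L$.

With $x=Bc+\sigma\xi_j$, the $k$-th coordinate of $e_j(c)$ is
$$\frac{\big\langle v(x),\ \hat M_kw(x)-\langle a_k,c\rangle v(x)\big\rangle}{\|v(x)\|^2}.$$
Both numerator and denominator are polynomials in $c$ of bounded degree. By (6), the numerator has coefficients $\tilde O(\sigma)$. The denominator has coefficients $\tilde O(1)$ and is at least $1/(4L^2)$ on the sphere. The quotient rule completes the proof. ∎

Put $\beta_i=G^{-\top}b_i$. Then $\|\beta_i\|\le L^2/2$ and $x^*_{ij}=\langle\beta_i,Gc_j\rangle$. For $h\le1$, the point of $\Gamma_h$ nearest to $\beta_i$ is within distance $h/(2L)$ of it.

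#### 4.3.2 Stage-II with Many Columns

Let $n\ge L^8$ and $A\ge A_0+10$. Every scale used by the algorithm satisfies
$$h\ge h_*,\qquad h\le m^{-1/r}/L^7,\qquad mh\le n/L^7 .\tag{7}$$
Condition on $B$, all $\xi_j$, and $c_1,\dots,c_{n_0}$, and assume (F2) and the event of Lemma 8. The remaining $c_j$ are still independent and uniform.

Fix a scale $h$ and a point $\beta\in\Gamma_h$. Put $b=G^\top\beta$ and $\nu_i=\|b_i-b\|/h$. Then $T_h(\beta)$ is the average over $j>n_0$ of the independent variables
$$S_j=\sum_i\psi\Big(\frac{\langle b_i-b,c_j\rangle}{h}+a_{ij}(c_j)\Big),\qquad a_{ij}(c)=\frac{\sigma\xi_{ij}-\langle\beta,e_j(c)\rangle}{h}.$$
Since $h\ge\varepsilon L^3$, the functions $a_{ij}$ and their derivatives of order at most $r+1$ are bounded by $2/L$ on the sphere.

**Fluctuations.** For every value of $c_j$, the variable $S_j$ is a fixed linear combination of the numbers of points $(b_i,\xi_{ij})$ in $r+1$ slabs. Each slab has Gaussian measure $O(h)$. Replacing each count by $m$ times that measure gives
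$$mh\int\psi(u)\,\varphi(s+hu)\,du,$$
where $\varphi$ is the density of $\mathcal N(0,1+\sigma^2)$ and $s=\langle\beta,\hat c_j\rangle$. By (4) and Taylor's theorem, this is $O(mh^{r+1})=O(1)$. Hence (F2) and (7) give
$$|S_j|=O(L\sqrt{mh}+L^2)=O(\sqrt n/L^2).$$
By Hoeffding's inequality, $|T_h(\beta)-\mathbb ET_h(\beta)|\le1/L$ except with probability $e^{-\Omega(L^2)}$. There are only $m^{O(1)}$ pairs $(h,\beta)$, so with high probability this bound holds for all of them.

**Means.** Let $\mu_{ij}$ be the expectation of the $i$-th term of $S_j$. If $\nu_i\le1/2$, the argument of $\psi$ stays in $[-1,1]$, so $\mu_{ij}=1$. We claim that
$$\mu_{ij}=O(\nu_i^{-r-1})\qquad\text{if }\nu_i\ge L.\tag{8}$$

Let $\theta$ be the unit vector along $b_i-b$, and write $c_j=s\theta+\sqrt{1-s^2}\,\omega$ with $\omega\perp\theta$ a unit vector. Then $s$ is independent of $\omega$ and has density proportional to $(1-s^2)^{(r-3)/2}$. The term vanishes unless $|s|\le(r+2)/\nu_i$.

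For fixed $\omega$, the map $s\mapsto u=s+a_{ij}(c_j)/\nu_i$ differs from the identity by $o(1)$ in $C^{r+1}([-1/2,1/2])$. Changing variables therefore turns the conditional expectation into $\int\psi(\nu_iu)\,\chi(u)\,du$, where $\chi$ has uniformly bounded derivatives up to order $r$ on $[-1/4,1/4]$. By (4), the Taylor polynomial of $\chi$ of degree $r-1$ contributes zero. The remainder contributes $O(\nu_i^{-r-1})$, which proves (8).

By (F2) and (7), for $\rho\ge L$ there are $O(\rho^r)$ indices with $\nu_i\le\rho$. Summing (8) over dyadic shells gives $\sum_{i:\nu_i\ge L}|\mu_{ij}|=O(1/L)$.

**Correctness.** Call $i$ *isolated* if no other $b_{i'}$ lies within $m^{-1/r}/L$ of $b_i$. The expected number of non-isolated indices is $O(m/L^r)$, so with high probability there are at most $m/L$. The estimates above give two statements at every scale.

1. If all $\nu_i\ge L$, then $T_h(\beta)=O(1/L)$. So every accepted point is within $L^2h$ of some $\beta_i$.
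2. If $i$ is isolated and $\beta$ is the grid point nearest to $\beta_i$, then $\nu_i\le1/2$ and all other $\nu_{i'}\ge L$. So $T_h(\beta)=1+O(1/L)$.

The grid points nearest to $\beta_i$ at scales $2h$ and $h$ are within $2h/L$ of each other. By induction, for isolated $i$ the nearest grid point is tested and accepted at every scale.

At the last scale $h<2h_*$. By statement 1, at most $m$ points are selected. By maximality, each isolated $\beta_i$ is within $3L^2h$ of a selected point $\hat\beta_i$. These selected points are distinct, because distinct isolated $\beta_i$ are at least $m^{-1/r}/L^2>6L^2h$ apart. For every $j$,
$$|\langle\hat\beta_i,\hat c_j\rangle-x_{ij}^*|\le\|\hat\beta_i-\beta_i\|\,\|Gc_j\|+\|\hat\beta_i\|\,\varepsilon\le3L^3h+L^2\varepsilon\le\sigma L^{A-1}.$$

**Running time.** Stage-I and sorting the columns cost $\tilde O(mn)$. One evaluation of $T_h$ then costs $\tilde O(n)$ by binary search. The first scale has $\tilde O(\sigma_c^{-r})=\tilde O(m+(m/n)^r)$ grid points. By statement 1, each of the $O(L)$ later scales tests $\tilde O(m)$ points. The final selection costs $\tilde O(m)$ after sorting the accepted points into cells of side $2L^2h$.

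#### 4.3.3 Stage-II with Few Columns

Let $n<L^8$, so that $\sigma\le L^{8-A}m^{-\gamma}$. A *tuple* consists of one entry from each column of $Y=[y_1\cdots y_n]$. It is *false* if its entries do not all come from the same row.

**Lemma 9.** *With high probability, the following holds for every subspace $S\subset\mathbb R^n$ of dimension at most $r$. Any family of entry-disjoint false tuples, each within $h_*$ of $S$ in the maximum norm, has at most $m/L^9$ members.*

*Proof.* Condition on $C$ as in (F3). A *witness* is a set of $d>r$ entries in distinct columns, drawn from $q$ rows with at most $r$ entries per row, such that
$$\gamma(d-r)\ge q-1 .\tag{9}$$
Every false tuple contains a witness. To obtain it, discard entries until each row that supplied more than $r$ entries supplies exactly $r$. If nothing is discarded, then $d=n$ and $q\le n$. Otherwise $d\ge r+q-1$, with $q\ge2$. In both cases (9) holds.

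We may assume $\dim S=r$. The orthogonal projectors of rank $r$ have an $(h_*/L)$-net in operator norm of size $\exp(O(nL))$. By (F2), every tuple has norm at most $\sqrt nL$. So, for some member $S'$ of the net, the whole family lies within Euclidean distance $\rho=2\sqrt n\,h_*$ of $S'$.

Fix $S'$. Call a witness *close* if its vector of entries is within $\rho$ of the projection of $S'$ on the corresponding $d$ coordinates. This vector is Gaussian with covariance at least $\kappa^2I_d$. Projecting it on $d-r$ directions orthogonal to that projection shows that it is close with probability at most $(\rho/\kappa)^{d-r}$. Moreover,
$$\rho/\kappa\le\delta m^{-\gamma},\qquad \delta=2L^{A_0+8r+16-A}.$$
There are at most $n^{2d}$ ways to choose $d$ columns and partition them, and then at most $m^q$ ways to choose the rows. By (9), the expected number of close witnesses is at most
$$m\sum_{d>r}n^{2d}\delta^{d-r}\le m/L^{26},$$
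provided $A$ is large enough.

In an entry-disjoint family, each tuple shares a row with fewer than $n^2$ others. So a family with more than $m/L^9$ members yields $k=\lceil m/L^{25}\rceil$ close witnesses on pairwise disjoint sets of rows. Given $C$, such witnesses are independent. They therefore exist with probability at most $(m/L^{26})^k/k!\le(e/L)^k$. A union bound over the net finishes the proof. ∎

Every tuple formed in a run is within $h_*$ of the row space of its candidate. So no run forms more than $m/L^9$ false tuples.

Some candidate satisfies $\|\hat c_j-Gc_j\|\le\varepsilon$ for all $j$. This follows from Lemma 8 if $n\ge n_0$, and from rounding $C$, with $G=I_r$, otherwise. For this candidate and the point $\beta\in\Gamma_\varepsilon$ nearest to $\beta_i$,
$$|y_{ij}-\langle\beta,\hat c_j\rangle|\le\sigma L+\varepsilon/2+L^2\varepsilon\le h_* .$$
Hence no row of $Y$ is entirely unused at the end of that run. A row that was not formed has lost an entry to a false tuple, and there are at most $nm/L^9\le m/L$ such rows.

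The chosen run therefore forms at least $m-m/L$ tuples, of which at least $m-2m/L$ are rows of $Y$. These differ from the corresponding rows of $X^*$ by at most $\sigma L$ per entry. Since $\sigma\ge m^{-K}$, there are only $m^{O(1)}$ candidates and grid points. This completes the proof of Theorem 3. ∎

### 4.4 Proof of Theorem 4

An estimator can add noise to its input, so we may assume $\sigma=\sigma_cL^A$. In particular, $\sigma\le m^{-1/r}L^A=o(1)$. We may also assume $\delta_m>0$.

The least eigenvalue of $CC^\top/n$ is almost surely positive for each $n$, and it tends to $1/r$ as $n\to\infty$. It is therefore at least $\delta_m$ with high probability. Fix such a $C$, satisfying also (F3) if $n\le L$. All probabilities and mutual informations below are conditional on $C$.

Let $\hat b_k^\top C$ be the orthogonal projection of the $k$-th row of $\hat X$ on the row space of $C$. Then (2) implies
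$$\min_k\|\hat b_k-b_i\|\le\sqrt{\delta_m}\,m^{-1/r}.\tag{10}$$
The $m$ balls in (10) have total volume $o(1)$. The next lemma shows that little information cannot place many points in so small a set.

**Lemma 10.** *Let $U=(u_1,\dots,u_m)$ consist of independent points of $\mathbb R^r$ with densities at most $1$, and suppose $I(U;Z)\le m$. If $E$ is a set determined by $Z$ with volume at most $v<1$, then*
$$\mathbb E\,\#\{i:u_i\in E\}\le 2m/\log(1/v).$$

*Proof.* Let $Q$ be the count and $\tau=\log(1/v)$. Under the product of the laws of $U$ and $Z$, we have $\mathbb Ee^{\tau Q}\le(1+ve^\tau)^m=2^m$. The variational formula for relative entropy gives $\tau\,\mathbb EQ\le I(U;Z)+m\log2$ under the joint law. ∎

To bound the information, we expose rows one at a time, as in the entropy proofs of Radhakrishnan (1997) and Linial and Luria (2014).

**Lemma 11.** *Let $(u_i,y_{i1},\dots,y_{in})$, $i\le m$, be independent copies of a non-degenerate Gaussian vector. Let $p(y\mid u)$ be its conditional density, let $p_j$ be the marginal density of the $j$-th coordinate of $y$, and put $\rho(u,y)=p(y\mid u)/\prod_jp_j(y_j)$. If $\tilde Y$ is obtained from $(y_{ij})$ by shuffling each column uniformly and independently, then*
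$$I(U;\tilde Y)\le\sum_{k=1}^m\mathbb E\log W_k,\qquad W_k=k^{-n}\sum_{i_1,\dots,i_n\le k}\rho(u_k,y_{i_11},\dots,y_{i_nn}).$$

*Proof.* Let $\pi$ be the tuple of permutations. We compare the true law of $(U,\tilde Y,\pi)$ with a second law. Under it, $U$ and all entries of $\tilde Y$ are independent with their true marginals. Then $\pi$ is generated by assigning to $u_m,u_{m-1},\dots,u_1$ in turn a tuple of unused entries, with probability proportional to $\rho$.

At the true value of $\pi$, this procedure has probability $\prod_k\rho(u_k,y_{k1},\dots,y_{kn})/(k^nW_k)$. The true law gives each $\pi$ probability $m!^{-n}$. So the density of the true law with respect to the second is $\prod_kW_k$.

Discarding $\pi$ does not increase relative entropy. The remaining relative entropy is at least $I(U;\tilde Y)$, because $U$ and $\tilde Y$ are independent under the second law. ∎

#### 4.4.1 The Case $\sigma_c=nm^{-\gamma}$ with $n>L$

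Here $m^{-\gamma}\ge e^{-2r}/m$, so $\sigma\ge e^{-2r}nL^A/m$. Apply Lemma 11 to the single column $j$, with $u_i=\langle b_i,c_j\rangle$.

Given $(u_k,y_{kj})$, each term $\rho(u_k,y_{ij})$ with $i\ne k$ has mean $1$. Also $\rho(u_k,y_{kj})\le2\sigma^{-1}e^{z^2/2}$, where $z=y_{kj}/\sqrt{1+\sigma^2}$ is standard normal. By Jensen's inequality,
$$\mathbb E\log W_k\le\mathbb E\log\Big(1+\frac{2e^{z^2/2}}{k\sigma}\Big)=O\Big(\frac L{k\sigma}\Big).$$
For the last step, use $\log(1+x)\le x$ on $|z|\le L$ and the Gaussian tail bound on $|z|>L$.

Summing over $k$ gives $I(B;\tilde x_j)=O(L^2/\sigma)$. The columns are independent given $B$, so
$$I(B;\tilde X)\le\sum_jI(B;\tilde x_j)=O(mL^{2-A})=o(m).$$
Lemma 10 and (10) conclude this case.

#### 4.4.2 The Case $\sigma_c=nm^{-\gamma}$ with $n\le L$

Here the data may reveal individual entries very precisely, so we bound the information about a blurred copy of $B$. Put $h=m^{-1/r}/L$ and write $b_i=u_i+h\eta_i$, with independent $u_i\sim\mathcal N(0,(1-h^2)I_r)$ and $\eta_i\sim\mathcal N(0,I_r)$. We apply Lemma 11 to all $n$ columns.

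Group the terms of $W_k$ by their *pattern*. This consists of the set $J_0=\{j:i_j=k\}$ and the partition of the other columns into blocks $J$ with equal indices. If there are $q$ such blocks, the pattern occurs at most $k^q$ times. Given $u_k=u$, each of its terms has mean
$$\int p(y\mid u)\,\frac{p(y_{J_0}\mid u)\prod_Jp(y_J)}{\prod_jp_j(y_j)}\,dy .\tag{11}$$
Singleton blocks $J$ cancel in this fraction. Let $S$ be the union of $J_0$ and the other blocks, and put $s=|S|$.

Give a non-empty $J_0$ of size $d$ the weight $m^{-d}\sup p(y_{J_0}\mid u)$. Give a block $J$ of size $d\ge2$ the weight $m^{1-d}\sup p(y_J)$. We claim that each weight is at most $\delta^d$, where
$$\delta=(L/\kappa)^rL^{-A/(r+1)}.$$

The two covariance matrices are $h^2C_{J_0}^\top C_{J_0}+\sigma^2I$ and $C_J^\top C_J+\sigma^2I$. They have $\min\{d,r\}$ eigenvalues at least $h^2\kappa^2$ and $\kappa^2$ respectively, and all their eigenvalues are at least $\sigma^2$.

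If $d\le r$, the weights are therefore at most $(\kappa mh)^{-d}$ and $\kappa^{-r}/m$. Both are $\tilde O(m^{-1/2})$, which is below $\delta^d$ for large $m$.

If $r<d\le n$, then $\gamma(d-r)\le d-1$. Since $h^{-r}=mL^r$ and $\sigma\ge L^Am^{-\gamma}$, both weights are at most
$$(L/\kappa)^r\,m^{1-d}\sigma^{r-d}\le(L/\kappa)^rL^{-A(d-r)}\le\delta^d .$$
This proves the claim.

It remains to control the denominators in (11). Under $p(y\mid u)$ we have $y=C^\top u+\zeta$, where $\zeta$ is centered Gaussian with $\mathbb E\|\zeta\|^2=n(h^2+\sigma^2)=o(1)$. Thus $\mathbb Ee^{\|\zeta\|^2}\le2$. Also $1/p_j(y_j)\le4e^{\|u\|^2+\zeta_j^2}$. Hence
$$\int p(y\mid u)\prod_{j\in S}p_j(y_j)^{-1}\,dy\le(8e^{\|u\|^2})^s .$$

Now $k^{q-n}=k^{-|J_0|}\prod_Jk^{1-|J|}$, which exceeds the same expression with $m$ in place of $k$ by a factor at most $(m/k)^s$. There are at most $\binom ns(2n)^s$ patterns with a given $s$. Summing over patterns,
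$$\mathbb E[W_k\mid u_k=u]\le\Big(1+16n\delta\,\frac mk\,e^{\|u\|^2}\Big)^n .$$
By (F3), $16n\delta\le L^{-8}$ when $A$ is large enough. Jensen's inequality and $\log(1+x)\le4x^{1/4}$ now give
$$I(U;\tilde X)\le\sum_{k\le m}4nL^{-2}(m/k)^{1/4}\,\mathbb Ee^{\|u_k\|^2/4}=O(m/L).$$

The expected number of indices with $\|\eta_i\|>\sqrt L$ is $o(m)$. For every other index, (10) places $u_i$ within $(\sqrt{\delta_m}+L^{-1/2})m^{-1/r}$ of some $\hat b_k$. These larger balls still have total volume $o(1)$, so Lemma 10 concludes this case.

#### 4.4.3 The Case $\sigma_c=m^{-1/r}$

We show that the law of the data is almost determined by a short list of local moments of the $b_i$. Related ideas appear in local moment matching (Han et al., 2018) and in the study of permutation mixtures (Han and Niles-Weed, 2024).

Partition $\mathbb R^r$ into cubes of side $h=m^{-1/r}L^4$. Only $O(mL^{-3r})$ of them meet the ball of radius $L$ about the origin. Call $B$ *typical* if all its rows lie in this ball and no cube contains more than $k=L^{4r}$ rows. The mean count in a cube is at most $k/6$, so $B$ is typical with high probability.

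The *signature* of a typical $B$ records the following for each of these cubes, with center $z$: the number of rows in the cube, and the sums
$$\sum_{b_i\text{ in the cube}}\big((b_i-z)/h\big)^\alpha\qquad(1\le|\alpha|\le L),$$
rounded down to multiples of $e^{-L^2}$. The logarithm of the number of signatures is
$$O(mL^{-3r}\cdot L^r\cdot L^2)=o(m).\tag{12}$$

Let $B$ and $B'$ be typical with the same signature. Fix a column $j$ and a cube containing $q\le k$ rows of each matrix. Let $\theta\in\mathbb R^q$ list the numbers $\langle b_i-z,c_j\rangle/\sigma$, and define $\theta'$ likewise.

For large $A$ we have $\|\theta\|,\|\theta'\|\le1$. For $1\le d\le L$, expanding in the recorded moments shows that the $d$-th power sums of $\theta$ and $\theta'$ differ by at most $(\sqrt r\,h/\sigma)^de^{-L^2}\le e^{-L^2}$.

Let $g_\theta$ be the density of a uniformly shuffled $\mathcal N(\theta,I_q)$ vector with respect to $\mathcal N(0,I_q)$. Put $M_d(\theta)=\mathbb E_\pi(\pi\theta)^{\otimes d}$, with $\pi$ a uniform permutation. In the Gaussian $L^2$ inner product, $\langle g_\theta,g_{\theta'}\rangle=\mathbb E_{\pi,\pi'}e^{\langle\pi\theta,\pi'\theta'\rangle}$. Therefore
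$$\|g_\theta-g_{\theta'}\|_2^2=\sum_{d\ge1}\frac{\|M_d(\theta)-M_d(\theta')\|^2}{d!}.\tag{13}$$

The terms with $d>L$ sum to at most $\sum_{d>L}4/d!=m^{-\omega(1)}$.

For $d\le L$, each of the at most $k^d$ entries of $M_d(\theta)$ is an average of a monomial over distinct indices. By inclusion–exclusion over set partitions, it is a polynomial of degree at most $d$ in the first $d$ power sums, with coefficients of total absolute value at most $d!$. The power sums are bounded by $k$. So corresponding entries differ by at most
$$d!\,d\,k^de^{-L^2}=e^{O(L\log L)-L^2}.$$
Hence (13) is $m^{-\omega(1)}$, and so is the total variation distance between the two shuffled Gaussian vectors.

A shuffled column is obtained by shifting and scaling these independent vectors, pooling them over all cubes, and shuffling again. Summing over at most $m$ occupied cubes and $n\le m^K$ columns, the laws of $\tilde X$ given $B$ and given $B'$ are at total variation distance $o(1)$, uniformly in $B$ and $B'$.

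Choose one representative for each signature, and one for all atypical matrices. Let $Z$ be data generated from the representative of $B$. Then $(B,Z)$ and $(B,\tilde X)$ are at total variation distance $o(1)$, and $I(B;Z)=o(m)$ by (12).

By Lemma 10, the estimator applied to $Z$ satisfies (10) for $o(m)$ indices in expectation. The same therefore holds for the estimator applied to $\tilde X$. This completes the proof of Theorem 4. ∎
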